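# Behavioral Shaping for Convex Bodies: The Optimal Rate and the Price of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a shaped search problem, an agent looks for a point of a small target concept, guided by a nested sequence of concepts that shrinks to the target. Chhabra, Stefankovic, and Jacobs found the optimal regret when the concepts are intervals. We extend their theorem to all convex bodies in $\mathbb R^d$. In every fixed dimension, and at every shrinking rate, the optimal expected regret has the same order as on the line. For long sequences with a fixed shrinking rate, the factor lost to the dimension is $d^{\Theta(1)}$ for randomized agents and $2^{\Theta(d)}$ for deterministic agents. If the teacher may choose each concept after watching the agent, nearly $d^{5/2}$ queries are needed per halving of the volume, and nearly $d^3$ suffice when the concepts shrink slowly.

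**Keywords:** shaping; convex bodies; membership queries; lower bounds

## Introduction

Shaping teaches a rare behavior by rewarding ever closer approximations to it (Skinner, 1938). Chhabra, Stefankovic, and Jacobs (2007) modeled it as a search in which the rewarded region shrinks by a factor $\gamma$ at each step, until it fills a fraction $1/R$ of the space. Their main theorem states that, for intervals, the optimal number of queries has order

$$\Lambda=\begin{cases}\frac1\gamma\log_{1/\gamma}R,&\gamma<1/2,\\ \log_2R,&\gamma\ge 1/2,\end{cases}$$

and that a deterministic agent attains it.

Our goal is to carry both the upper and the lower bound over to convex regions in $d$ dimensions. We first show that the optimal expected regret remains $\Theta(\Lambda)$ for every fixed $d$. We then bound the dependence on $d$. For fixed $\gamma$, large $d$, and $R\ge d^{3d}$, the regret divided by $\log R$ obeys the following bounds, where tildes hide powers of $\log d$.

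| Agent | Teacher | Lower bound | Upper bound |
|---|---|---|---|
| deterministic | either kind | $2^{\Omega(d)}$ | $2^{O(d)}$ |
| randomized | oblivious | $\tilde\Omega(d)$ | $d^{O(1)}$ |
| randomized | adaptive | $\tilde\Omega(d^{5/2})$ | $\tilde O(d^3)\log\log R$, for $\gamma$ near 1 |

To see why the dimension matters, consider an agent about to move to the next concept. On the line, it can first locate both endpoints of the current one. In high dimension, it may have verified many points while nearly all the volume lies elsewhere. A teacher that moves the volume unnoticed can then discard every point the agent knows, at almost no cost in volume. All our lower bounds use this idea.

The closest earlier work is that of Chhabra, Jacobs, and Stefankovic (2007). They treat rectangles and ellipsoids of bounded eccentricity, and give a random-walk agent for general convex bodies (see also Bertsimas & Vempala, 2004). A sampling agent risks losing the concept at every step, and suppressing this risk by repetition costs a factor that grows with $R$. Theorem 1 avoids that factor. We know of no earlier lower bound for shaped search over convex bodies that is polynomial or exponential in $d$.

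Our deterministic results parallel those for volume computation (Elekes, 1986; Bárány & Füredi, 1987; Dadush & Vempala, 2013). For randomized algorithms on a single body, Vempala (2026) showed that optimization and sampling need $\tilde\Omega(d^2)$ queries. Liu, Peng, Stepin, and Tang (2026) showed that isotropic rounding takes $\tilde\Theta(d^3)$. We borrow their hard body, a polytope with slightly shifted Gaussian facets, and our bound for oblivious teachers is a fairly direct adaptation of their argument. The main new construction renews the hardness of this body inside a nested sequence, once every $\tilde O(\sqrt d)$ steps.

We next state the model. We then give the agents, followed by the deterministic and the randomized lower bounds.

## Formal Model

A *convex body* is a compact convex set with nonempty interior, and $B$ denotes the Euclidean unit ball.

**Definition 1** (Shaped search problem)**.** *Let $R\ge2$, $1/R\le\gamma<1$, and $k=\lceil\log_{1/\gamma}R\rceil$. A shaped search problem consists of convex bodies $S=S_0\supseteq S_1\supseteq\dots\supseteq S_k=T$ in $\mathbb R^d$ with $\mu(S_i)=\gamma^i$ for $i<k$ and $\mu(T)=1/R$. Here $\mu$ is volume, normalized so that $\mu(S)=1$.*

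The agent knows $S$, $\gamma$, and $R$. It uses the membership oracles $O_1,\dots,O_k$ in order, and may skip oracles but never return to one. Its *regret* is the number of queries up to the first positive answer from $O_k$. Computation is free.

**Definition 2** (Teachers)**.** *An oblivious teacher fixes the sequence in advance. An adaptive teacher chooses $S_i$ after seeing the queries made to earlier oracles. It does not see the agent's coins, and it cannot alter $S_i$ while $O_i$ is in use.*

The original model has an oblivious teacher. For deterministic agents the two kinds are equivalent, so the theorem for intervals covers both.

We use two standard facts throughout. By John's theorem, every convex body has an affine image between $B$ and $dB$. If $K'\subseteq K$, the nested bodies $(1-s)K+sK'$, $0\le s\le1$, take every volume between those of $K'$ and $K$.

## Finding a Point in a Convex Body

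If $\gamma\le1/2$, put $g=\gamma$. Otherwise, as for intervals, use only every $s$-th oracle and the last one, where $g=\gamma^s\in(1/4,1/2]$. The search then has $O(g\Lambda)$ *stages*. Each stage passes from a body $K$ to a body $K'\subseteq K$ whose volume is known and is at least $g\operatorname{vol}K$.

The randomized agent ends each stage with a certificate of success, namely a large simplex inside $K'$. Put $\kappa=(4d^4)^{-d}$.

**Lemma 1.** *With probability at least $1/2$, the simplex spanned by $d+1$ independent uniform points of a convex body $K$ has volume at least $\kappa\operatorname{vol}K$.*

*Proof.* Assume $B\subseteq K\subseteq dB$. If $K$ has a hyperplane section of area $A$, taking cones over it gives $\operatorname{vol}K\ge2A/d$. So a slab of half-width $1/(2d^2)$ has probability at most $1/(2d)$. With probability at least $1/2$, every point after the first is therefore at distance at least $1/(2d^2)$ from the affine hull of its predecessors. The simplex then has volume at least $(2d^3)^{-d}$, while $\operatorname{vol}K\le(2d)^d$. □

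We also use a classical sampler. Given a membership oracle for $K$ with $B\subseteq K\subseteq\rho B$, it returns a point within total variation distance $\varepsilon$ of uniform, using a number of queries polynomial in $d$, $\log\rho$, and $\log(1/\varepsilon)$ (Grötschel, Lovász, & Schrijver, 1988; Lovász & Vempala, 2006).

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,\gamma,R$, a randomized agent has expected regret at most $(2d)^C\Lambda$ against every oblivious teacher. For each fixed $d$, this is optimal up to a constant factor.*

*Proof.* Optimality follows from the lower bound for intervals, by taking products with $[0,1]^{d-1}$.

The agent starts each stage with a simplex in $K$ of volume at least $\kappa\operatorname{vol}K$. For the known body $S$, Lemma 1 supplies one. Choose coordinates in which the simplex is regular with inscribed ball $B$, so that it lies in $dB$. For $x\in K$, the cone with apex $x$ and base $B\cap x^\perp$ lies in $K$. Comparing volumes gives $K\subseteq\rho B$ with $\rho=2d^{d+1}/\kappa$.

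Draw $X$ from the sampler with $\varepsilon=\frac12((d+1)\rho)^{-d}$, draw $U$ uniformly from $B$, and put
$$Y=(1+1/d)X+U/d.$$
Mangoubi and Vishnoi (2022) use a similar smoothing. For $y\in K$, the ball $(dy+B)/(d+1)$ lies in $K$ and has uniform probability at least $2\varepsilon$. So $X$ falls in it with at least half its uniform probability. The density of $Y$ at $y$ is thus at least $1/(6\operatorname{vol}K)$. Consequently, the law of $Y$ is a mixture that gives weight $g/6$ to the uniform law on $K'$.

The agent prepares $\lceil M/g\rceil$ independent copies of $Y$, moves to the oracle of $K'$, and queries them. It needs $d+1$ positive points that span a simplex of volume at least $\kappa\operatorname{vol}K'$. If it lacks them, it queries uniform points of $\rho B$ until it has them.

By Lemma 1, this fallback has expected cost at most $2(d+1)\rho^d/g$. By Chernoff's bound and Lemma 1, it is needed with probability at most
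$$e^{-M/48}+2^{-\lfloor M/(12(d+1))\rfloor}.$$
This is below $\rho^{-d}$ for some $M=O(d^3\log2d)$. Each stage therefore costs $(2d)^{O(1)}/g$ in expectation. □

The deterministic agent replaces samples by a piercing set.

**Lemma 2.** *For every convex body $P$ and $0<\varepsilon\le1/2$, some set of $2^{O(d)}\varepsilon^{-1}\log(1/\varepsilon)$ points meets every convex body $K\subseteq P$ with $\operatorname{vol}K\ge\varepsilon\operatorname{vol}P$.*

*Proof.* The function $y\mapsto\operatorname{vol}(K\cap(y-K))$ is supported on $2K$ and has integral $(\operatorname{vol}K)^2$. Hence $K$ contains a centrally symmetric body $L$ of volume at least $2^{-d}\operatorname{vol}K$. Place its center at the origin.

Take a $1/2$-net $W$ of the polar body $L^\circ$, in the norm of $L^\circ$, with $|W|\le5^d$. Then $L/2\subseteq W^\circ/2\subseteq L$. So $K$ contains an intersection of at most $5^d$ halfspaces with volume at least $4^{-d}\operatorname{vol}K$.

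Such intersections have VC dimension $2^{O(d)}$. In a class of VC dimension $D$, all sets of probability at least $\alpha$ can be pierced by $O(D\alpha^{-1}\log(1/\alpha))$ points (for both facts, see Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). Take $\alpha=4^{-d}\varepsilon$. □

**Theorem 2.** *For all $d,\gamma,R$, a deterministic agent has regret at most $2^{O(d)}\Lambda\log(2/\gamma)$.*

*Proof.* The agent maintains a known convex body $P\supseteq K$ with $\operatorname{vol}P\le6^d\operatorname{vol}K$, starting from $P=S$. It submits the set of Lemma 2, with $\varepsilon=24^{-d}g$, to the oracle of $K'$. Let $Q$ be the convex hull of the positive points.

For every $x\in K'$, the body $\frac34x+\frac14K'$ contains a positive point. In terms of support functions, this gives
$$h_Q(u)\ge\tfrac34h_{K'}(u)-\tfrac14h_{K'}(-u).$$
Hence $3h_Q(u)+h_Q(-u)\ge2h_{K'}(u)$, so $K'$ lies in the Minkowski sum $P'=\frac32Q+\frac12(-Q)$. The inequality $\operatorname{vol}(Q-Q)\le4^d\operatorname{vol}Q$ of Rogers and Shephard (1957) gives $\operatorname{vol}P'\le6^d\operatorname{vol}K'$. The invariant is restored after $2^{O(d)}g^{-1}\log(2/g)$ queries. □

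For $\gamma=1/R$ in the plane, removing the factor $\log(2/\gamma)$ is the Danzer–Rogers question on piercing convex sets.

Against an adaptive teacher, stored samples are unsafe because the teacher can cut them off. When the concepts shrink slowly, the agent can follow the centroid instead. We use Theorem 1.2 of Liu et al. (2026). Given $B\subseteq K\subseteq d^{O(1)}B$, their algorithm makes $\tilde O(d^3)$ queries. With probability at least $5/6$, it returns affine coordinates in which the uniform law on $K$ has mean of norm at most $1/2$ and covariance between $I/2$ and $2I$.

**Proposition 1.** *There is an absolute constant $\gamma_0<1$ such that, for $\gamma\ge\gamma_0$, a randomized agent has regret $\tilde O(d^3)\log R\,\log(2+\log R)$ with probability at least $0.9$ against every adaptive teacher.*

*Proof.* Group the oracles into $O(\log R)$ stages with volume ratios at least $\gamma_0^2$. In each stage, run the rounding algorithm $O(\log(2+\log R))$ times. With probability at least $0.9$, a majority of the runs succeed in every stage.

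Let $E$ be the unit ball in the coordinates of a run, with dilations taken about its center. A body with centroid $z$ and covariance $\Sigma$ lies between $z+\Sigma^{1/2}B$ and $z+(d+1)\Sigma^{1/2}B$ (Kannan, Lovász, & Simonovits, 1995). A successful run therefore has $E/5\subseteq K\subseteq4dE$.

Standardized linear functionals on a convex body have bounded fourth moments. Deleting a fraction $\varepsilon$ of the volume thus changes their first two moments by $O(\sqrt\varepsilon)$. For $\gamma_0$ close enough to 1, a successful run consequently has $E/10\subseteq K'$, whichever $K'$ the teacher picks.

For each run, the agent queries the $2d$ endpoints of the axes of $E/10$ in $K'$. It selects a run for which all are positive and $84d^2E\supseteq4dE'$ for a majority of runs $E'$. Every successful run qualifies. Every qualifying run satisfies $E/(10\sqrt d)\subseteq K'\subseteq84d^2E$, which is the input needed for the next stage. □

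## Randomness is Important

From now on, $\gamma\in(0,1)$ is fixed and $d$ is large in terms of $\gamma$. We build long sequences by repeating short ones.

Let $m$ be the largest integer with $\gamma^m\ge d^{-3d}$. An *episode* is a rule for choosing $S_1,\dots,S_m$ so that $S_m$ is an affine image of $S$. It ignores queries outside $S$. Any initial segment whose last concept has measure at least $6^{-d}$ can be completed to an episode. Indeed, by John's theorem that concept contains an affine image of $S$ of relative volume $d^{-2d}$, and we can shrink this image and interpolate.

An episode *delays an agent by $t$* if, with probability at least $1/2$, none of the first $t$ queries receives a positive answer from $O_m$.

**Lemma 3.** *Let $R\ge d^{3d}$. If an episode delays every agent by $t$, then a teacher of the same kind forces regret at least $t\ln R/(12d\ln d)$ with probability at least $1/2$. For deterministic agents and deterministic episodes, the episode may depend on the agent.*

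*Proof.* Concatenate $e=\lfloor\ln R/(3d\ln d)\rfloor$ independent episodes by affine maps, and finish arbitrarily. Let $\sigma_j$ be the time of the first query that lies in $S_{jm}$ and is put to an oracle of index at least $jm$, with $\sigma_0=1$.

The run before time $\sigma_j$ depends only on the agent's coins and the first $j$ episodes. Given these, the continuation is an agent for episode $j+1$, where queries to later oracles count as queries to that episode's last oracle. So $\sigma_{j+1}\ge\sigma_j+t$ with conditional probability at least $1/2$. With probability at least $1/2$, this happens for at least $e/2$ episodes. In the deterministic case, choose each episode for the continuation it faces. □

**Theorem 3.** *For $R\ge d^{3d}$, every deterministic agent has worst-case regret $2^{\Omega(d)}\log R$. The optimal deterministic regret is therefore $2^{\Theta(d)}\log R$.*

*Proof.* Let $S=B$ and $t=\lfloor e^{cd}\rfloor$, for a small absolute $c>0$. Choose $j$ with $\gamma4^{-d}<\gamma^j\le4^{-d}$. Simulate $t$ queries, letting $O_1,\dots,O_j$ accept all of $B$ and letting later oracles reject everything. Let $Q$ consist of the origin and the queried points of $B$.

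A random unit vector $\theta$ has $|\theta\cdot q|>1/20$ with probability at most $2e^{-d/800}$ for each $q\in Q$. Fix $\theta$ with $|\theta\cdot q|\le1/20$ throughout $Q$. For $1/5\le r\le1/4$, put
$$A_r=\operatorname{conv}\big(Q\cup(\theta/2+rB)\big).$$
Its points have the form $(1-\lambda)y+\lambda\theta/2+\lambda rb$, with $y\in\operatorname{conv}Q$, $b\in B$, and $0\le\lambda\le1$.

By Maurey's sampling argument, $y$ is within $1/100$ of an average of $10^4$ points of $Q$. Round $\lambda$ to a multiple of $1/100$. Then $(1-\lambda)y+\lambda\theta/2$ lies within $1/40$ of one of at most $101(t+1)^{10^4}\le1.1^d$ centers. It follows that
$$\mu(A_{1/5})\le(1.1\cdot0.225)^d<\gamma^j\le\mu(A_{1/4}).$$
Choose $r$ with $\mu(A_r)=\gamma^j$, set $S_j=A_r$, and interpolate between $B$ and $S_j$.

By the same covering, the points with $\lambda\le1/2$ have measure at most $(1.1\cdot0.15)^d=o(\gamma^j)$. The points with $\lambda\ge1/2$ satisfy $\theta\cdot x\ge1/10$. We can therefore choose $S_{j+1}$ inside $S_j\cap\{\theta\cdot x\ge1/10\}$ and complete the episode.

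The concepts up to $S_j$ contain $Q$, and the later ones avoid it. All simulated answers are thus correct, and the agent is delayed by $t$. Apply Lemma 3 and Theorem 2. □

## Dimension is Important

**Theorem 4.** *Fix $\gamma\in(0,1)$, let $d$ be large, and let $R\ge d^{3d}$. With probability at least $1/2$, every randomized agent has regret*

*(a) $\Omega(d\log R/\log^{16}d)$ against some oblivious teacher;*

*(b) $\Omega(d^{5/2}\log R/\log^{17}d)$ against some adaptive teacher.*

Put $n=d-2$ and $\ell=\ln n$. In this section $B\subset\mathbb R^n$, and volume is scaled so that $\operatorname{vol}B=1$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

### A random polytope

Let $\Psi$ be the standard normal upper tail, $a=\ell^2$, and $N=\lceil n^2/\Psi(a)\rceil$. Thus $\ln N=(1/2+o(1))\ell^4$. A *group* is a Poisson process on $\mathbb R^n$ whose intensity is the standard Gaussian measure. Its points are called *rows*. Given $N$ independent groups, $h\ge1/4$, and $|v|\le\ell/\sqrt n$, define
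$$K(h,v)=\{x\in B:\ z\cdot x\le a(h-v\cdot x)\text{ for every row }z\}.$$

With $y=x/(h-v\cdot x)$, we have
$$\Pr[x\in K(h,v)]=e^{-\nu(y)},\qquad \nu(y)=N\Psi(a/|y|).$$
Let $V(h,v)$ be the expected volume. It is continuous and increasing in $h$, tends to 1 as $h\to\infty$, and depends on $v$ only through $|v|$. A *typical point* is a random $x\in B$ with density $e^{-\nu(y)}/V(h,v)$.

**Lemma 4.** *The following statements hold uniformly in $h$ and $v$.*

1. *Except with negligible probability, $\operatorname{vol}K(h,v)$ equals $V(h,v)$ up to a negligible relative error. Also, $V(h,v)\ge5^{-n}$.*
2. *For $h\le3/4$, $V(h,v)$ equals $h^nZ(v)$ up to a negligible relative error, where $\ln Z$ is $2n$-Lipschitz.*
3. *Let $v=c\ell\xi/n$ with $|\xi|=\sqrt n$ and $0\le c\le1$. Suppose $c=0$ or $h\le3/4$. The component $x_\perp$ of a typical point orthogonal to $\xi$ has a uniform direction. Except with negligible probability, $|x|\le2h$ and $|\xi\cdot x|\le4h\ell$, and also $\xi\cdot x\le-h\ell/2$ if $c\ge0.9$.*

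*Proof.* We have $\nu(y)\ge n^2$ for $|y|\ge1$. Since $\Psi(a+b)\le e^{-ab}\Psi(a)$ for $b\ge0$, we also have $\nu(y)\le1$ for $|y|\le1-1/\ell$. The set $\Omega=\{x\in B:|y|\le1\}$ lies in the ball of radius $r=\min\{1,h/(1-|v|)\}$, and $\nu\le1$ on a ball of radius $(1-o(1))r$. Hence $V\ge e^{-o(n)}r^n\ge5^{-n}$. The expected volume outside $\Omega$ is at most $e^{-n^2}$ and can be ignored.

For (1), consider pairs of points in $\Omega$. Pairs whose directions have inner product above $1/2$ have total volume at most $e^{-n/8}r^{2n}$, a negligible multiple of $V^2$. For any other pair, the sum of the two unit directions has squared norm at most 3. The expected number of rows excluding both points is then at most $Ne^{-2a^2/3}$, which is negligible. The joint membership probability equals the product of the marginals times the exponential of this number. So the variance is a negligible multiple of $V^2$, and Chebyshev's inequality applies.

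For (2), the substitution $x=hy/(1+v\cdot y)$ gives
$$Z(v)=\int_Be^{-\nu(y)}(1+v\cdot y)^{-n-1}\,dy.$$
The logarithm of the integrand is $2n$-Lipschitz in $v$.

For (3), the uniform direction follows from symmetry, and the case $c=0$ follows from concentration on the sphere. Otherwise use the last integral, in which $|y|<0.9$ has negligible weight. Given $|y|$, put $\beta=|y||v|$. The variable $s=-\xi\cdot y/(\sqrt n|y|)$ has density proportional to
$$(1-\beta s)^{-n-1}(1-s^2)^{(n-3)/2}.$$
Its logarithm has second derivative at most $-n/2$, and derivative $4\beta/(1-\beta^2)$ at $s=\beta$. Hence $|s-\beta|\le\ell/(10\sqrt n)$ except with negligible probability. The claims follow from $|x|=(1+o(1))h|y|$ and $\xi\cdot x=-\sqrt n\,s|x|$. □

### What the queries reveal

The teacher will draw $\xi$ uniformly from the sphere of radius $\sqrt n$. We strengthen each negative answer so that it names the first violated group in a fixed order. For a deterministic agent, each transcript is then a product of events concerning single groups, as in Rademacher and Vempala (2008).

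The next lemma is a version of the information bound of Liu et al. (2026). We prove it through Fisher information, in the manner of Barnes, Han, and Özgür (2020).

**Lemma 5.** *Take independent groups, independent of $\xi$, with sizes $k_i$. Translate the rows of group $i$ by $b_i\xi$, where $|b_i|\le b$. Suppose $\Theta$ takes at most $L$ values, each corresponding to a product $\prod_iA_i$ of events on the translated groups. Then the mutual information satisfies*
$$I(\xi;\Theta)\le2b^2\,\mathbb E[\max_ik_i]\,\ln L.$$

*Proof.* Condition on the sizes. They are independent of $\xi$, so this can only increase the information. Fix $\xi$, and let $X_i\sim\mathcal N(0,k_iI)$ be the sum of the untranslated rows of group $i$. Put $m_i=\mathbb E[X_i\mid\Theta]$. The likelihood $p_\Theta(\xi)$ satisfies $\nabla\ln p_\Theta=\sum_ib_im_i$.

The groups remain independent given $\Theta$. Therefore $\mathbb E[m_i\cdot m_j]=\mathbb E[X_i\cdot X_j]=0$ for $i\ne j$. Jensen's inequality and the Gaussian moment generating function give $|m_i|^2\le2k_i\ln(1/\Pr A_i)$. Hence
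$$\mathbb E|\nabla\ln p_\Theta|^2\le2b^2\max_ik_i\cdot\mathbb E\ln(1/p_\Theta)\le2b^2\max_ik_i\cdot\ln L.$$
The logarithmic Sobolev inequality on this sphere gives $\operatorname{Ent}(p)\le\mathbb E_\xi[|\nabla p|^2/p]$ (Bakry, Gentil, & Ledoux, 2014). Summing it over the values of $\Theta$ proves the lemma. □

When $v=c\ell\xi/n$, a constraint reads $(z+av)\cdot x\le ah$, so we may take $b=\ell^3/n$. With $e^{O(\ell^4)}$ groups, the expected largest size is $O(\ell^4)$, and $q$ queries give $\ln L=O(q\ell^4)$. Thus
$$I(\xi;\Theta)=O(q\ell^{14}/n^2).\tag{1}$$

### Making the volumes exact

Put $\delta=n^{-20}$. Both teachers build $O(n)$ nested convex sets $K_i\subseteq B$ from parameters satisfying
$$V(h_i,v_i)=\gamma^ie^{3i\delta}.\tag{2}$$
The norms $|v_i|$ are fixed in advance, and hence so are the $h_i$. We will check that, except with negligible probability, every $\operatorname{vol}K_i$ is within a factor $e^{\pm\delta}$ of (2). If this fails, the teacher completes the episode arbitrarily from the previous concept.

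Let $D$ be a disc, and take $S=B\times D$ and $S_i=K_i\times D_i$. Here $D_i$ is $D$ with a cap removed, leaving relative area $\gamma^i/\operatorname{vol}K_i$. These areas are below 1 and decrease with $i$. All the caps face one independent, uniformly random direction. So the $S_i$ are nested convex bodies with exactly the required volumes.

The largest cap has area $O(n\delta)$ and contains any given point with probability $O((n\delta)^{1/3})$. Up to an event of probability $o(1)$, an agent making at most $n^4$ queries therefore behaves as if it were querying the sets $K_i$ directly. We analyze that idealized run, with the agent's coins fixed.

### The two teachers

*Proof of Theorem 4(a).* Use one collection of $N$ groups and $v=\ell\xi/n$ throughout. Put $K_i=K(h_i,v)$, and stop at the first index $j$ with $h_j\le1/2$. Intersect this last set with $H=\{x:\xi\cdot x\le-h_j\ell/2\}$. By Lemma 4 and Markov's inequality, all volumes are as required.

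Run the agent for $q=\lfloor n^2/\ell^{15}\rfloor$ queries, answering negatively from $O_j$ onward. By (1) and Pinsker's inequality, $\xi$ and the transcript are within total variation distance $o(1)$ of being independent. A point of $B$ chosen independently of $\xi$ lies in $H$ with probability $e^{-\Omega(\ell^2)}$. So with probability $1-o(1)$ no query lies in $H$, and the negative answers are correct. The episode delays the agent by $q$, and Lemma 3 applies. □

*Proof of Theorem 4(b).* The teacher repeatedly moves the volume in a secret direction and back. If the agent ever learns too little about the direction, the teacher cuts away the region the agent can find.

**Schedule.** Keep $v_i=0$ until $h_i\le1/2$. Put $\eta=\ln(1/\gamma)/20$ and $J=\lceil\ell\sqrt n/\eta\rceil$. Then play $r$ rounds of $2J$ steps, where $r=\Theta(\sqrt n/\ell)$ is the largest integer with $\gamma^{2Jr}\ge2^{-n/2}$. Each round draws a new $\xi$ and uses $v=c\ell\xi/n$. The coefficient $c$ rises from 0 to 1 and returns to 0 in steps of $1/J$.

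By Lemma 4(2), the $h_i$ stay in $[1/4,3/4]$ during the rounds. Since $|v_{i+1}-v_i|\le\eta/n$, the same lemma gives
$$n\ln(h_i/h_{i+1})\ge20\eta-2\eta-o(1).$$
Consequently,
$$h_i-h_{i+1}\ge|v_{i+1}-v_i|.\tag{3}$$
On $B$, the constraint of each row therefore tightens at every step.

**Renewal.** The teacher keeps $N$ *active* groups and a growing list of *frozen* groups. A frozen group keeps the constraints it had when it was frozen. The set $K_i$ is $K(h_i,v_i)$, formed from the active groups, intersected with all frozen constraints. Queries are checked against the frozen groups first. When the agent leaves $O_i$, each active group is treated as follows.

- If the group was named in an answer, it is frozen, and a new independent group takes its place.
- Otherwise, given $\xi$, the answers say only that it has no row in a certain union $U$ of halfspaces. The teacher adds to it an independent Poisson process with Gaussian intensity restricted to $U$.

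Every old constraint is either kept or, by (3), tightened. Hence $K_{i+1}\subseteq K_i$. A Poisson process conditioned to avoid $U$ is a Poisson process on the complement of $U$. By induction we obtain the key property:

(∗) *Given the directions drawn so far, the transcript, and the frozen groups, the active groups at the start of each step are distributed as $N$ new independent groups.*

**Volumes.** Except with negligible probability, every group has at most $n$ rows and every row has norm at most $2\sqrt n$. There are then at most $n^5$ frozen rows. For a fixed such row $z$, write a typical point as $x=(\xi\cdot x)\xi/n+x_\perp$, with $\xi$ arbitrary before the first round. Lemma 4(3) gives $z\cdot x\le10h_i\ell$ except with negligible probability. The frozen constraint allows $z\cdot x$ to be as large as $ah_i/2$, which exceeds this.

By (∗), the frozen constraints therefore remove a negligible fraction of the expected volume. Markov's inequality and Lemma 4(1) give the required volumes.

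**Information.** Condition on the earlier directions, the transcript, and the frozen groups at the start of a round. Let $q=\lfloor n^3/\ell^{15}\rfloor$, and let $\Theta$ be the transcript of the round's first $J$ steps, truncated after $q$ queries. By (∗), the pair $(\xi,\Theta)$ has the law it would have if each step used $N$ groups independent of all others. So (1) applies, with $JN$ groups, and $I(\xi;\Theta)=o(n)$.

Let $f$ be the posterior density of $\xi$ relative to the uniform law. Let $\pi$ be the posterior restricted to $\{f\le e^{n/10^5}\}$, without renormalization. Call $\Theta$ *poor* if $\pi$ has mass at least $0.9$. Since $\mathbb E(\ln f(\xi))_+\le I(\xi;\Theta)+1$, Markov's inequality shows that $\Theta$ is poor with probability $1-o(1)$. The teacher can compute $\pi$, because the likelihood depends only on the queries and answers.

**The cut.** Suppose the agent makes fewer than $q$ queries in these $J$ steps and $\Theta$ is poor. Let $h$ be the parameter of the next step, put $p=\lceil5\ell\rceil$, and define the seminorm
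$$\|x\|_*=\Big(\int|\xi'\cdot x|^p\,d\pi(\xi')\Big)^{1/p}.$$
The teacher renews the groups as usual, intersects the next set with the convex sets
$$G=\{\|x\|_*\le h\ell/6\},\qquad H=\{\xi\cdot x\le-h\ell/2\},$$
and completes the episode.

We check that this cut removes negligible relative volume. By (∗), it suffices to show that a typical point lies in $G\cap H$ except with negligible probability. Lemma 4(3) handles $H$. For $G$, the bound on the density of $\pi$ gives
$$\pi\{|\xi'\cdot\xi|>n/100\}\le2e^{n/10^5-n/20000},$$
so $\|\xi\|_*\le n/50$. A uniform unit vector $\omega\perp\xi$ has $\mathbb E\|\omega\|_*^p\le(C\sqrt p)^p$ for an absolute $C$. Hence $\|\omega\|_*\le\ell/50$ except with negligible probability. For a typical point, it follows that
$$\|x\|_*\le\frac{4h\ell}{n}\cdot\frac n{50}+2h\cdot\frac{\ell}{50}<\frac{h\ell}{6}.$$

On the other hand, the agent is unlikely to find $G\cap H$. For every fixed $x\in G$, Markov's inequality gives
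$$\pi\{\xi':\xi'\cdot x\le-h\ell/2\}\le3^{-p}\le n^{-5}.$$
As long as the answers are negative, the agent's further queries are determined by $\Theta$. So, given $\Theta$, its next $n^4$ queries all miss $G\cap H$ with probability at least $0.9-1/n$.

**Conclusion.** Stop the agent after $t=\lfloor rq/3\rfloor\le n^4$ queries. It can spend $q$ queries in at most $r/3$ rounds. The expected number of rounds played with a transcript that is not poor is $o(r)$. The teacher therefore makes the cut with probability $1-o(1)$. Hence the agent obtains no positive answer from $O_m$ with probability at least $0.9-o(1)$. The episode delays it by $t=\Theta(n^{7/2}/\ell^{16})$, and Lemma 3 completes the proof. □

## Summary

The optimal rate for intervals holds for all convex bodies in every fixed dimension. Its cost in the dimension is polynomial for randomized agents and exponential for deterministic ones. Randomness, which changes only constant factors on the line, thus gives an exponential advantage in high dimension.

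We have not determined the exact polynomial. For slowly shrinking concepts, and up to logarithmic factors, its exponent lies between $1$ and $3$ for oblivious teachers and between $5/2$ and $3$ for adaptive teachers. We made no attempt to optimize the exponent $C$ in Theorem 1.
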